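# Self-Concordance in Wireless Control Systems over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based learning of power allocations in wireless control assumes that the Lagrangian dual is self-concordant. This paper asks whether fading alone can supply that property, with no regularity in the physical layer. For contention-free links we characterize the fading laws that do so and give matching bounds on the best constant. We then show that standard fading laws make the barrier-regularized dual self-concordant in the power prices of $m$ users who share a channel through an arbitrary receiver. Under Rayleigh fading, the constant exceeds that of the barrier by one logarithmic factor, which is unavoidable. As a consequence, the best prices within 3 dB of the current ones can be learned to any inverse-polynomial accuracy in $\tilde O(m^{1/3})$ epochs. No learner with polynomially many samples per epoch can improve the exponent $1/3$.

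## I. Introduction

Control loops that close over wireless links share a limited transmit power. The allocation problem is infinite dimensional, and it is non-convex because packet success curves are typically S-shaped. It is nevertheless tractable in the dual domain, since non-atomic fading closes the duality gap [2], [3]. The design then reduces to finding finitely many multipliers. When the channel is non-stationary they must be found repeatedly, so the number of updates matters.

Eisen, Gatsis, Pappas, and Ribeiro [1] update the multipliers with Newton's method. They assume that the sampled dual loss is self-concordant, and note that this is hard to deduce from the control cost or the success curve [1, Assumption 2 and Remark 4]. We look for the property in the remaining ingredient of the model. *Which fading laws make the dual self-concordant for every physical layer?*

Existing results on self-concordant duals concern particular convex problems [6], or place a barrier inside a convex primal subproblem [5]. Neither approach covers a non-convex, discontinuous physical layer. The closest work we know is on additive Gaussian smoothing in parallel optimization [7]–[9]. In particular, Jambulapati, Sidford, and Tian [9] show that the Hessian of a Gaussian convolution is stable up to a small additive term, and our Lemma 1 is an analogue of that estimate. Fading, however, perturbs prices multiplicatively. It smooths in logarithmic coordinates, while the dual is convex in linear ones. The mismatch creates a term in the third derivative that smoothing estimates do not control. Our main technical step, Lemma 2, bounds this term with no loss in the dimension.

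We formulate the contention-free problem of [1] and a shared-channel counterpart (Section II). We determine the self-concordance constant of the former (Section III-A) and bound that of the latter for every receiver (Section III-B). We then count price updates (Section IV). Known bounds for general nonsmooth duals are either at least linear in $m$ [2], [10] or polynomial in the inverse accuracy [7]–[9]. Fading reduces the count to $m^{1/3}$, up to logarithms, and this is tight. That part combines our structural result with the trust-region analysis of [11], the acceleration ideas of [12], [13], and an adaptation of Nemirovski's lower-bound construction [14].

## II. Wireless Control Problem

Products and quotients of vectors are entrywise, and $|\cdot|$ is the Euclidean norm. A convex $C^3$ function $R$ is *$M$-self-concordant* if
$$|D^3R[d,d,d]|\le 2M\,(D^2R[d,d])^{3/2}$$
at every point and for every direction $d$.

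### A. Contention-free links

Loop $i=1,\dots,m$ observes a gain $h_i>0$ and transmits with power $p_i\ge0$. Its packet is decoded with probability $q_i(h_ip_i)$, where the success curve $q_i:[0,\infty)\to[0,1]$ is any upper semicontinuous function. The gains have a common law, since path losses can be absorbed into the $q_i$. The wireless control problem (WCP) of [1] is
$$\max\ \sum_i J_i(y_i)\quad\text{s.t.}\quad y_i\le \mathbb E\,q_i(h_ip_i(h_i)),\qquad \sum_i\mathbb E\,p_i(h_i)\le p_{\max}.$$

Define
$$J_i^*(\mu)=\sup_y\,[J_i(y)-\mu y],\qquad \psi_i(\xi)=\max_{x\ge0}\,[q_i(x)-\xi x],\qquad \varphi_i(\lambda)=\mathbb E\,\psi_i(\lambda/h_i).$$
With multipliers $\mu_i>0$, a power price $\nu>0$, and a barrier of weight $V>0$, the regularized dual is
$$R(\mu,\nu)=\sum_i\big[J_i^*(\mu_i)+\mu_i\varphi_i(\nu/\mu_i)-V\log\mu_i\big]+\nu p_{\max}-V\log\nu. \tag{1}$$
Adding the quadratic regularizer of [1] preserves all our upper bounds on third derivatives.

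**Assumption 1.** Each $J_i^*$ is finite and $C^3$ on $(0,\infty)$, with $\mu|(J_i^*)'''|\le3(J_i^*)''$.

**Example 1.** The switched plant of [1] has $J(y)=-w/(y-y_c)$ for $y>y_c$, where $w>0$ and $y_c$ is the critical success rate. Thus $J^*(\mu)=-\mu y_c-2\sqrt{w\mu}$, and Assumption 1 holds.

The experiments in [1] use $q(x)=1-e^{-x}$. For a fixed sample $h$, the second derivative of $\mu\psi(\nu/(\mu h))$ in $\nu$ is $1/(h\nu)$ when $\nu<\mu h$ and zero when $\nu>\mu h$. The sampled loss is therefore not even $C^2$. Any self-concordance must come from averaging over the channel.

**Remark 1.** A maximizer always has $\nu p_i\le\mu_i$. The peak limit $p_i\le p_0$ of [1] therefore leaves (1) unchanged on the cone $\max_i\mu_i<p_0\nu$. With a peak limit, our upper bounds for (1) apply on that cone. They cannot extend beyond it, because a step curve makes the Hessian jump at its boundary.

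### B. Shared channel

Now let the users interact. The reward in a slot is an arbitrary upper semicontinuous function $U:[0,\infty)^m\to[0,1]$ of the received powers. It may be a weighted average of success probabilities under collisions, scheduling, or successive cancellation. The gains are i.i.d., user $i$ has a budget $P_i>0$, and the problem is
$$\max\ \mathbb E\,U(h\,p(h))\quad\text{s.t.}\quad \mathbb E\,p_i(h)\le P_i,\quad i=1,\dots,m.$$
Put $\Psi(\xi)=\max_{x\ge0}[U(x)-\xi^Tx]$, a convex function with values in $[0,1]$. The dual and its regularization are
$$L(\nu)=\mathbb E\,\Psi(\nu/h)+\nu^TP,\qquad R(\nu)=L(\nu)-V\sum_i\log\nu_i. \tag{2}$$

## III. Self-Concordance Analysis

Let $F$ be the density of $\log h_i$, which is the gain in decibels up to scale. Define its *roughness at level* $\eta>0$ as
$$\kappa(\eta)=\sup_t\frac{|F'(t)|}{F(t)+\eta}.$$
Set $\kappa\equiv\infty$ if there is no $C^1$ density, and put $\kappa(0)=\sup_{\eta>0}\kappa(\eta)$.

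### A. Contention-free links

This one quantity answers our question for the WCP.

**Theorem 1.** Let Assumption 1 hold and let $0<B\le\infty$. Let $M$ be the least constant such that (1) is $M$-self-concordant on $\{\max_i\mu_i\le B\}$ for all success curves. Then
$$\frac{\kappa(V/B)-4}{6}\ \le\ M\sqrt V\ \le\ \kappa\Big(\frac V{2mB}\Big)+\frac32. \tag{3}$$
In particular, for $B=\infty$, the constant $M$ is finite if and only if $F$ is positive and $C^1$ and $\log F$ is Lipschitz.

Moreover, if $\kappa=\kappa(V/(2mB))$ is finite, then with $v=d/(\mu,\nu)$,
$$|D^3R[d,d,d]|\le(2\kappa+3)\,|v|_\infty\,D^2R[d,d]. \tag{4}$$

*Proof:* See Appendix A.

The barrier alone has $M\sqrt V=1$. Thus (3) measures the additional cost of an arbitrary physical layer.

### B. Shared channel

Coupling makes sums over users relevant. Let $s_i=(F'/F)(\log h_i)$ denote the score of user $i$.

**Assumption 2.** $F$ is $C^2$, the functions $F'$ and $F''$ are integrable, and $\mathbb E s_i^2<\infty$.

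For $0<\eta\le1$, let $\bar\kappa(\eta)$ be the least $k\ge\max\{1,\kappa(\eta)\}$ such that
$$\mathbb E\Big(\Big|\sum_ja_js_j\Big|-k\Big)^+\le\eta$$
for i.i.d. scores and every vector $a$ of any finite length with $|a|\le1$.

Write $\theta=\log\nu$, and let $\partial_a$ denote differentiation in $\theta$ along $a$. Define the scaled Hessian of (2) by
$$H(a,b)=D^2R(\nu)[\nu a,\nu b].$$
The argument has two steps. The first shows that fading makes $H$ vary slowly in $\theta$.

**Lemma 1.** Let Assumption 2 hold, let $0<V\le1$, and suppose $\bar\kappa=\bar\kappa(V/(2m))$ is finite. Then $R$ in (2) is $C^3$, and for all $a,b$,
$$|\partial_aH(b,b)|\le2\bar\kappa\,|a|\,H(b,b).$$

*Proof:* See Appendix B.

This is not yet self-concordance. The chain rule gives
$$\partial_cH(a,b)=D^3R[\nu a,\nu b,\nu c]+H(ac,b)+H(a,bc), \tag{5}$$
so the third derivative along $\nu v$ contains the term $H(v^2,v)$. For a general positive definite form, $v$ can be an almost flat direction while its entrywise square is strongly curved. The second step shows that the symmetry of third derivatives rules this out.

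**Lemma 2.** Let $R$ be any $C^3$ function on $(0,\infty)^m$ with positive definite Hessian. Suppose that $|\partial_aH(b,b)|\le K|a|H(b,b)$ for all $a,b$, where $K\ge2$. Then, with $\|v\|=H(v,v)^{1/2}$,
$$\|v^2\|\le\tfrac92K\,|v|\,\|v\|\qquad\text{for all }v.$$

*Proof:* See Appendix C.

Combining the lemmas gives the main result.

**Theorem 2.** Under the hypotheses of Lemma 1, for every reward $U$,
$$|D^3R[d,d,d]|\le20\,\bar\kappa\,|d/\nu|\,D^2R[d,d]. \tag{6}$$
In particular, (2) is $M$-self-concordant with $M\sqrt V=10\,\bar\kappa(V/(2m))$.

*Proof:* Put $v=d/\nu$ and $K=2\bar\kappa$. By (5) and Lemmas 1 and 2,
$$|D^3R[d,d,d]|\le|\partial_vH(v,v)|+2\|v^2\|\|v\|\le10K|v|\|v\|^2.$$
The barrier gives $V|v|^2\le\|v\|^2$, which proves the last claim. ∎

Inequalities (4) and (6) are forms of compatibility with the logarithmic barrier in the sense of [4]. Unlike on contention-free links, some logarithmic loss is now unavoidable.

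**Proposition 1.** Let Assumption 2 hold and let $\mathbb E|\log h_i|^3<\infty$. There is $c>0$, depending only on $F$, with the following property. For all large $m$ and all $V\le1/m$, any constant $M$ valid for (2) and every $U$ satisfies $M\sqrt V\ge c\sqrt{\log m}$.

*Proof:* See Appendix D.

### C. Standard fading laws

The table gives the exact order of the best $M\sqrt V$ as $V\to0$. It takes $B=1$ and the worst case over physical layers and over $m\le1/V$.

| Fading law | Contention-free | Shared channel |
|---|---|---|
| Rayleigh, Nakagami | $\log(1/V)$ | $\log(1/V)$ |
| Log-normal | $\sqrt{\log(1/V)}$ | $\sqrt{\log(1/V)}$ |
| Fisher–Snedecor | $1$ | $\sqrt{\log(1/V)}$ |

Up to translation, the three densities $F$ are proportional to $e^{kt-e^t}$, $e^{-t^2/(2\sigma^2)}$, and $e^{kt}(1+e^t)^{-k-k'}$. Their scores are $k-e^t$, $-t/\sigma^2$, and a bounded function. Hence $\kappa(\eta)$ has order $\log(1/\eta)$, $\sqrt{\log(1/\eta)}$, and $1$, respectively.

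The scores are centered. Bernstein's inequality gives $\bar\kappa(\eta)=O(\log(1/\eta))$ in the first case, and sub-Gaussian tail bounds give $O(\sqrt{\log(1/\eta)})$ in the other two. The upper bounds now follow from Theorems 1 and 2. The lower bounds come from the barrier itself, Proposition 1, and (3). The example behind (3) varies only one price, so it also applies to (2).

**Remark 2.** The upper bounds use only that $\psi_i$ and $\Psi$ are convex with values in $[0,1]$. They therefore persist if $h$ is multiplied by any independent positive random vector $g$, even one with correlated entries: replace $\Psi(\xi)$ by $\mathbb E\Psi(\xi/g)$. For instance, independent log-normal shadowing lowers the Rayleigh bound to $O(\sqrt{\log(1/V)})$. Taking $g$ to be a stored sample shows that averaging over a multiplicative dither restores self-concordance to the barrier-regularized loss of Example 1.

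**Remark 3.** On a shared channel, Theorem 2 concerns the power prices, and this restriction is necessary. With two scheduled users and step curves, the dual in $(\mu,\nu)$ contains $\mathbb E\max_i(\mu_i-\nu/h_i)^+$. As $\nu\to0$ this converges to $\max_i\mu_i$, which has a kink. No fading law gives a uniform constant in the directions of the $\mu_i$.

## IV. Learning the Prices via Newton's Method

We begin with the usual consequence of self-concordance. It requires no initial guess.

**Corollary 1.** Let Assumption 2 hold, let $0<\epsilon\le1/2$, and suppose $\bar\kappa=\bar\kappa(\epsilon/(8m^2))$ is finite. With exact derivatives, $O(\bar\kappa\sqrt m\log(m\bar\kappa/\epsilon))$ Newton steps find $\nu$ with $L(\nu)\le\inf L+\epsilon$.

*Proof:* See Appendix E.

After a change in the environment, the previous prices $\nu^0$ are available. Optimal prices satisfy $\nu^TP\le\inf L\le1$, so we assume $(\nu^0)^TP\le1$. The task is to match the best prices within a factor of two, or about 3 dB:
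$$\text{find }\nu\text{ with }\quad L(\nu)\le\min_{\mathcal Q}L+\epsilon,\qquad \mathcal Q=\prod_i[\nu_i^0/2,\,2\nu_i^0]. \tag{7}$$
We use the following trust-region step, whose analysis follows [11].

**Lemma 3.** Fix any norm $\|\cdot\|$, and let $\mathcal C$ be a compact convex set of diameter at most $\rho$. Let $f$ be convex and satisfy $|D^3f[d,d,d]|\le\beta\|d\|D^2f[d,d]$ on $\mathcal C$. From $z\in\mathcal C$, choose $d$ to minimize
$$Df(z)[d]+D^2f(z)[d,d]\quad\text{subject to}\quad z+d\in\mathcal C,\quad\|d\|\le1/(2\beta),$$
where this model may be evaluated with uniform error at most $e$. Then, with $\tau=\min\{1,1/(2\beta\rho)\}$,
$$f(z+d)-\min_{\mathcal C}f\le(1-\tau/4)\big(f(z)-\min_{\mathcal C}f\big)+2e.$$

*Proof:* See Appendix F.

For the WCP, apply Lemma 3 in the scaled maximum norm, using (4). On a factor-two box inside $\{\max_i\mu_i\le B\}$, each exact step removes at least a fraction $1/(24(2\kappa+3))$ of the suboptimality in $R$. The number of loops enters only through $\kappa$.

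For the shared channel we count *epochs*. In each epoch the learner posts prices, and the system plays the Lagrangian maximizer $p(h,\nu)$ for $N$ independent slots. The learner observes gains, powers, and rewards. It knows $F$ and $P$ and has no other access to $U$. These observations determine both derivatives, because
$$\frac{\partial L}{\partial\nu_i}=P_i-\mathbb E\,p_i,\qquad \nu_j\frac{\partial^2L}{\partial\nu_i\partial\nu_j}=\mathbb E\big[p_i(\delta_{ij}-s_j)\big]. \tag{8}$$

**Theorem 3.** Under the hypotheses of Corollary 1, there is a learner that solves (7) for every $U$, with probability at least $0.99$, in
$$O\big(\bar\kappa^{2/3}m^{1/3}\log^2(m\bar\kappa/\epsilon)\big)$$
epochs. It takes one trust-region step per epoch, and $N$ is polynomial in $m$, $1/\epsilon$, $\bar\kappa$, and $\mathbb Es_i^2$. Under Rayleigh fading the count is $O(m^{1/3}\log^{8/3}(m/\epsilon))$.

*Proof:* See Appendix G.

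The exponent cannot be lowered, even at modest accuracy.

**Theorem 4.** Let the fading be Rayleigh and let $\epsilon=m^{-1/6}$. There are budgets and a distribution over rewards $U$ with the following property. Every learner that uses fewer than $\lfloor m^{1/3}/\log^2m\rfloor$ epochs, each of at most $m^{\log m}$ slots, fails (7) with probability $1-o(1)$ as $m\to\infty$. The learner may be randomized, and may post and output any positive prices.

*Proof:* See Appendix H.

## V. Conclusion

Fading can supply the self-concordance that Newton-based power allocation requires. On contention-free links, the best constant is set by the roughness of the gain density in decibels. On a shared channel, standard laws give self-concordance in the power prices for every receiver, at a logarithmic cost. Under Rayleigh fading, relearning prices within 3 dB takes $\tilde\Theta(m^{1/3})$ epochs.

The guarantees concern the dual value, and we have not optimized the number of slots per epoch. Whether the exponent $1/3$ is attainable without an initial guess remains open.

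## Appendix A: Proof of Theorem 1

A convex function $\psi:(0,\infty)\to[0,1]$ can be written as
$$\psi(\xi)=\psi(\infty)+\int(1-\xi/t)^+\,\pi(dt),$$
where the measure $\pi(dt)=t\,\psi''(dt)$ has mass at most one.

The distributional second derivative of $\lambda\mapsto\mathbb E(1-\lambda/h)^+$ is the law of $h$ divided by $\lambda$. For a step curve, $R$ is therefore $C^3$ only if $F$ exists and is $C^1$. Assume this from now on. Then
$$Q(\theta):=\lambda^2\varphi''(\lambda)=\int F(\theta-\log t)\,\pi(dt),\qquad\theta=\log\lambda. \tag{9}$$

*Upper bound.* Put $\eta=V/(2mB)$ and suppose $\kappa=\kappa(\eta)<\infty$. Since $\log(F+\eta)$ is Lipschitz and $F$ is integrable, $F$ and $F'$ are bounded. So $Q$ is $C^1$, and $|Q'|\le\kappa(Q+\eta)$.

Along the direction $(\mu a,\nu b)$, the function $g=\mu\varphi(\nu/\mu)$ has derivatives
$$g''=\mu(b-a)^2Q,\qquad g'''=\mu(b-a)^2\big[(b-a)Q'-(a+2b)Q\big].$$
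With $v=(a_1,\dots,a_m,b)$, the term of link $i$ therefore satisfies
$$|g_i'''|\le|v|_\infty\big[(2\kappa+3)g_i''+2\kappa\eta\mu_i(b-a_i)^2\big].$$
By the choice of $\eta$, we have $\sum_i\eta\mu_i(b-a_i)^2\le V|v|^2$.

The barrier has second derivative $V|v|^2$, and its third derivative is at most $2|v|_\infty V|v|^2$ in absolute value. Summing these bounds and using Assumption 1 gives (4). The upper bound in (3) follows from $V|v|_\infty^2\le D^2R[d,d]$.

*Lower bound.* Let $B<\infty$ and $\eta=V/B$. Fix $t$ and put $c=\eta/(F(t)+\eta)$. Take $q_1(x)=c\,\mathbf 1\{x\ge1\}$ and let all other curves vanish. Then $\pi=c\,\delta_c$.

At $\mu_1=B$ and $\nu=Bce^t$, formula (9) gives
$$\nu^2R_{\nu\nu}=BcF(t)+V\le2V,\qquad \nu^3R_{\nu\nu\nu}=BcF'(t)-2\nu^2R_{\nu\nu}.$$
Self-concordance forces
$$V\Big(\frac{|F'(t)|}{F(t)+\eta}-4\Big)\le2M(2V)^{3/2}.$$
Take the supremum over $t$ and use $2^{5/2}<6$. The case $B=\infty$ follows by letting $B$ grow.

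Finally, $\kappa(0)<\infty$ means $|F'|\le\kappa(0)F$. By Grönwall's inequality this forces $F>0$, so it is equivalent to the stated condition on $\log F$. ∎

## Appendix B: Proof of Lemma 1

A bounded convex function on the orthant is nonincreasing in each coordinate. Comparing $\Psi$ near the origin with its tangent plane at $\xi$ gives
$$\sum_i\xi_i|\Psi_i(\xi)|\le1, \tag{10}$$
where subscripts on $\Psi$ denote partial derivatives. Hence $z\mapsto\Psi(e^z)$ is bounded and Lipschitz.

As a function of $\theta$, the expectation in (2) is the convolution of this function with $F^{\otimes m}$. The kernel has two integrable derivatives, so $R$ is $C^3$. Differentiating once on $\Psi$ and once on the kernel gives (8), because $\xi_i\Psi_i=-\nu_ip_i$ almost surely.

Mollifying $\Psi$ in $z$ preserves its range and its convexity in $\xi$. The resulting duals converge locally in $C^3$. We may therefore assume that $\Psi(e^z)$ is smooth with bounded derivatives.

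Define the positive semidefinite matrix $W_{ij}=\xi_i\xi_j\Psi_{ij}(\xi)$, evaluated at $\xi=\nu/h$. Let $|a|=1$ and $S=\sum_ja_js_j$. Differentiating the kernel gives
$$H(b,b)=\mathbb E\,b^TWb+V|b|^2,\qquad \partial_aH(b,b)=\mathbb E\,[S\,b^TWb].$$

Put $\eta=V/(2m)$. We need two estimates. First, with the other coordinates fixed,
$$\int W_{ii}\,dz_i=\int_0^\infty\xi_i\Psi_{ii}\,d\xi_i\le1. \tag{11}$$
Indeed, the last integrand is minus the derivative of $\Psi-\xi_i\Psi_i$, which takes values in $[0,1]$.

Second, $\log(F+\eta)$ is $\bar\kappa$-Lipschitz. Integrating $F+\eta$ over $[t-1/\bar\kappa,\,t+1/\bar\kappa]$ gives $1+2\eta/\bar\kappa\ge F(t)/\bar\kappa$. Hence $F\le3\bar\kappa$.

For each $i$, the variable $S_i=S-a_is_i$ is independent of $h_i$, and
$$(|S|-2\bar\kappa)^+\le(|s_i|-\bar\kappa)^++(|S_i|-\bar\kappa)^+.$$
Multiply by $W_{ii}$ and integrate over $h_i$ first. By (11),
$$\mathbb E\big[W_{ii}(|S|-2\bar\kappa)^+\big]\le\sup_t\,(|F'|-\bar\kappa F)^++(\sup F)\,\mathbb E(|S_i|-\bar\kappa)^+\le4\bar\kappa\eta.$$
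Since $b^TWb\le|b|^2\sum_iW_{ii}$, we conclude that
$$|\partial_aH(b,b)|\le2\bar\kappa\,\mathbb E\,b^TWb+4\bar\kappa m\eta|b|^2=2\bar\kappa H(b,b).\qquad∎$$

## Appendix C: Proof of Lemma 2

The form $\partial_aH$ is symmetric, so the hypothesis implies $|\partial_aH(b,c)|\le K|a|\|b\|\|c\|$.

Write (5) a second time with $a$ and $c$ exchanged, and subtract. The third derivatives cancel, leaving
$$H(ab,c)-H(a,bc)=\partial_aH(b,c)-\partial_cH(a,b). \tag{12}$$

By homogeneity we may assume $|v|=1/(2K)\le1/4$. Let $\alpha_k=\|v^k\|$ for $k\ge1$. Since $|v^k|\le|v|^k\to0$, the sequence $\alpha_k$ attains its maximum $\alpha$ at some index $k$.

If $k\ge2$, apply (12) with $a=v$, $b=v^{k-1}$, and $c=v^k$. This gives
$$\alpha^2\le\alpha_1\alpha_{2k-1}+K|v|\,\alpha_{k-1}\alpha_k+K|v|^k\alpha_1\alpha_{k-1}\le\alpha_1\alpha+\tfrac12\alpha^2+\tfrac18\alpha_1\alpha.$$
Thus $\alpha\le\frac94\alpha_1$, which also holds when $k=1$. In particular,
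$$\|v^2\|\le\tfrac94\|v\|=\tfrac92K|v|\|v\|.\qquad∎$$

## Appendix D: Proof of Proposition 1

For $0<r\le1$, take $U(x)=r\,\mathbf 1\{(\prod_ix_i)^{1/m}\ge1/m\}$. The AM–GM inequality gives $\Psi(\xi)=(r-(\prod_i\xi_i)^{1/m})^+$.

On the line of equal prices, (2) is the step example of Appendix A with $B=1$ and barrier weight $mV$. The density $F$ is replaced by the density $F_m$ of $m^{-1}\sum_i\log h_i$. Since $mV\le1$, that example gives
$$6M\sqrt{mV}+4\ \ge\ \operatorname{Lip}\big(\log(F_m+1)\big).$$

Let $\sigma^2$ be the variance of $\log h_i$. By the Berry–Esseen theorem, $F_m\ge c_1\sqrt m$ at some point within $\sigma/\sqrt m$ of the mean. By the same theorem, the standardized interval $[\sqrt{\log m},\sqrt{\log m}+1]$ has probability $O(m^{-1/2})$. So $F_m=O(1)$ at some point of that interval.

These two points are $O(\sqrt{(\log m)/m})$ apart, and their values of $\log(F_m+1)$ differ by at least $\frac12\log m-O(1)$. The Lipschitz constant is therefore at least $c_2\sqrt{m\log m}$. ∎

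## Appendix E: Proof of Corollary 1

We use the following facts [15, Sec. 4.1]. Suppose a $1$-self-concordant function has Newton decrement $\lambda<1$ at a point. Then:

- a full Newton step leaves a decrement of at most $(\lambda/(1-\lambda))^2$;
- the minimizer is within $\lambda/(1-\lambda)$ in the local norm;
- the suboptimality is at most $-\lambda-\log(1-\lambda)$.

Put $\beta=20\bar\kappa$. Inequality (6) holds with this constant for every $V\ge\epsilon/(2m)$, because adding barrier weight preserves it. So $\beta^2R/(4V)$ is $1$-self-concordant.

Start from $V=5\beta$ and $\nu=V/P$. By (10), the decrement is at most $\beta/(2V)<1/9$.

Replacing $V$ by $(1-\tau)V$ changes the gradient of $R$ by $\tau V/\nu$ and shrinks its Hessian by at most a factor $1-\tau$. The decrement becomes at most
$$(\lambda+\tau\beta\sqrt m/2)/(1-\tau).$$
For $\lambda\le1/9$ and $\tau\le1/(5\beta\sqrt m)$ this is below $1/4$. One Newton step then restores $\lambda\le1/9$. We reach $V=\epsilon/(2m)$ in the stated number of steps.

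At the minimizer $\nu_V$ of $R$ we have $\nabla L=V/\nu_V$. Convexity gives $L(\nu_V)\le\inf L+mV$. At the final iterate, $R-\min R\le V/2$ and $|\nu_V/\nu-\mathbf 1|\le1/8$. Hence $L(\nu)\le L(\nu_V)+V/2+V\sqrt m/7\le\inf L+\epsilon$. ∎

## Appendix F: Proof of Lemma 3

Let $g=Df(z)$ and $A=D^2f(z)$. Along a feasible step $d$, the second derivative stays within a factor $e^{1/2}$ of its initial value. Therefore
$$g[d]+\tfrac14A[d,d]\le f(z+d)-f(z)\le g[d]+A[d,d].$$

Let $z^*$ minimize $f$ on $\mathcal C$, and put $d^*=\tau(z^*-z)$. Both $d^*$ and $d^*/4$ are feasible. The model value at $d^*/4$ is
$$\tfrac14\big(g[d^*]+\tfrac14A[d^*,d^*]\big)\le\tfrac14\big(f(z+d^*)-f(z)\big)\le-\tfrac\tau4\big(f(z)-f(z^*)\big).$$
The model value at the chosen step exceeds this by at most $2e$. ∎

## Appendix G: Proof of Theorem 3

Rescale the coordinates so that $\nu^0=\mathbf 1$. Then $\mathcal Q$ has diameter $\ell=\frac32\sqrt m$. Take $V=\epsilon/(4m)$. On $\mathcal Q$ the barrier varies by less than $\epsilon/2$, and $R$ varies by at most $3$. It suffices to minimize $R$ on $\mathcal Q$ to accuracy $\epsilon/2$.

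By (6), $R$ satisfies the hypothesis of Lemma 3 in the Euclidean norm with $\beta=40\bar\kappa$. Let $x^*$ minimize $R$ on $\mathcal Q$. We use $O(\log(1/\epsilon))$ phases of a contracting proximal method, as in [13]. Each phase halves a known bound $\Delta\ge\epsilon/2$ on the suboptimality.

*One phase.* Start from $z_0=x_0$ with suboptimality at most $\Delta$. Set
$$K=\lceil(\beta\ell)^{2/3}\rceil,\quad A_0=\ell^2/\Delta,\quad a=3A_0/K,\quad A_k=A_0+ka,\quad\zeta=1/(100K^2).$$
For $k=0,\dots,K-1$, let $z_{k+1}$ minimize
$$f_k(z)=A_{k+1}R\Big(\frac{A_kx_k+az}{A_{k+1}}\Big)+\frac12|z-z_k|^2$$
over $\mathcal Q$ to accuracy $\zeta$. Then put $x_{k+1}=(A_kx_k+az_{k+1})/A_{k+1}$.

The function $f_k$ is $1$-strongly convex, so $z_{k+1}$ is within $\sqrt{2\zeta}$ of its exact minimizer $z_k^\circ$. It follows that
$$f_k(x^*)\ge f_k(z_{k+1})+\tfrac12|x^*-z_{k+1}|^2-\zeta-\ell\sqrt{2\zeta}.$$
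Bound the left side using the convexity of $R$. With $\Phi_k=A_k(R(x_k)-R(x^*))+\frac12|x^*-z_k|^2$, this yields
$$\Phi_{k+1}+\tfrac12|z_{k+1}-z_k|^2\le\Phi_k+\zeta+\ell\sqrt{2\zeta}.$$
We have $\Phi_0\le\frac32\ell^2$, and the errors sum to at most $\ell^2/2$. Since $A_K=4A_0$, summation and the Cauchy–Schwarz inequality give
$$R(x_K)-R(x^*)\le\Delta/2,\qquad\sum_k|z_{k+1}-z_k|\le2\ell\sqrt K. \tag{13}$$

*Solving the subproblems.* Put $\rho_0=\ell/\sqrt K$, so that $\sqrt{2\zeta}<\rho_0/4$. For $\rho=\rho_0,2\rho_0,4\rho_0,\dots$, minimize $f_k$ to accuracy $\zeta$ on $\mathcal Q\cap\{|z-z_k|\le\rho\}$. Stop when the computed point is within $\rho/2$ of $z_k$. At that stage the exact restricted minimizer is interior to the ball, so it equals $z_k^\circ$.

The test succeeds once $\rho\ge4|z_k^\circ-z_k|$. The last radius is therefore at most $2\rho_0+8|z_{k+1}-z_k|$. By (13), all radii tried in a phase sum to $O(\ell\sqrt K)$. In particular, there are $O(K)$ trials.

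The function $f_k$ satisfies the hypothesis of Lemma 3 with constant $3\beta/K$, and it varies by $O(m/\epsilon)$ on $\mathcal Q$. A trial of radius $\rho$ thus takes $O((1+\beta\rho/K)\Lambda)$ steps, where $\Lambda=\log(m\bar\kappa/\epsilon)$, provided the model error is at most $\tau\zeta/16$. A phase takes
$$O\big((K+\beta\ell/\sqrt K)\Lambda\big)=O\big(\bar\kappa^{2/3}m^{1/3}\Lambda\big)$$
steps.

*Sampling.* Each step needs the gradient and Hessian of $R$ at one point of $\mathcal Q$, to an accuracy that is inverse polynomial in $m$, $\bar\kappa$, and $1/\epsilon$. Post that point for one epoch and estimate (8) by sample means. Project the Hessian estimate onto the positive semidefinite cone, which does not increase its Frobenius error.

On $\mathcal Q$ we have $p_i\le1/\nu_i\le2$, so each summand has variance $O(1+\mathbb Es_i^2)$. Chebyshev's inequality, with a union bound over entries and steps, gives a polynomial $N$. ∎

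## Appendix H: Proof of Theorem 4

*Construction.* Let the gains be standard exponential, let $\nu^0=\mathbf 1$, and take $m$ large. Put
$$d=\lceil8\log m\rceil+2,\quad n=\lfloor m/d\rfloor,\quad T=\lfloor m^{1/3}/\log^2m\rfloor,\quad\gamma=(\log m)/\sqrt n.$$
Form $n$ clusters of $d$ users. Diversity within a cluster will make its dual almost linear along the direction of equal prices.

Let $Y$ be the largest gain in a cluster, and let $b=\mathbb E(1/Y)$. Jensen's inequality gives $b\ge1/(1+\log d)$. Also,
$$\mathbb E(2/Y-1)^+=\int_1^\infty(1-e^{-2/y})^d\,dy\le4(1-e^{-2})^{d-2}\le4/m. \tag{14}$$
In particular $b\le1$. Give each clustered user the budget $b/(4nd)$, and each remaining user the budget $m^{-2}$. Then $\mathbf 1^TP\le1$.

Draw $\sigma_1,\dots,\sigma_T$ independently and uniformly from $\{\pm1\}^n$. Define
$$U(x)=\max_{j\le T}\Big[(T-j)\gamma+\frac1{2n}\,\#\Big\{c:\ \sigma_{jc}=1,\ \max_{i\in c}x_i\ge\frac1{2n}\Big\}\Big].$$
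This reward is upper semicontinuous and takes values in $[0,1]$. With $t_c=(1-\min_{i\in c}\xi_i)^+\in[0,1]$, we have
$$\Psi(\xi)=\frac1{4n}\sum_ct_c+\max_{j\le T}\Big[(T-j)\gamma+\frac{\sigma_j^Tt}{4n}\Big]. \tag{15}$$
The maximizing allocation serves each cluster with $\sigma_{jc}=1$ and $t_c>0$ through its cheapest user, where $j$ attains the maximum.

*What the learner can see.* Consider a modified experiment in which epoch $k$ is answered using only the terms $j\le k$ of (15). Every vector $t$ arising in that epoch is independent of $\sigma_k,\dots,\sigma_T$. Hoeffding's inequality gives
$$\Pr\big(|\sigma_j^Tt|/(4n)\ge\gamma/2\big)\le2e^{-2\log^2m},\qquad j\ge k. \tag{16}$$
By a union bound, with probability $1-o(1)$ none of these events occurs in any slot. Term $k$ then strictly exceeds all later terms throughout epoch $k$. On this event the modified and true experiments coincide.

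In the modified experiment, the output $\hat\nu$ after fewer than $T$ epochs is independent of $\sigma_T$. The function $\nu\mapsto\mathbb E\min_{i\in c}\nu_i/h_i$ is concave and symmetric. Hence at $\hat\nu$ we have $\mathbb E_ht_c\ge1-b\bar\nu_c$, where $\bar\nu_c$ is the average price in cluster $c$.

Keep only $j=T$ in (15), and apply (16) to the vector $\mathbb E_ht$. With probability $1-o(1)$,
$$L(\hat\nu)\ge\tfrac14-\gamma/2. \tag{17}$$

*A better point.* Give every user in cluster $c$ the price $\nu_c=1+\frac12\operatorname{sign}(\sum_j\sigma_{jc})$, and give the remaining users price $1$. This point lies in $\mathcal Q$. By (14),
$$0\le\mathbb E_ht_c-(1-b\nu_c)\le4/m.$$

For fixed $j$, the variables $\sigma_{jc}(1-b\nu_c)$ are independent over $c$ and bounded by $1$ in absolute value. By symmetry among the indices $j$, their common mean is
$$-\frac b{2T}\,\mathbb E\Big|\sum_{l}\sigma_{lc}\Big|\le-\frac b{2\sqrt{3T}}.$$
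The inequality uses $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Hoeffding's inequality now gives, with probability $1-o(1)$,
$$\max_j\frac{\sigma_j^T\mathbb E_ht}{4n}\le-\frac b{14\sqrt T}+\frac\gamma2+\frac1m.$$

Given the signs, the $t_c$ are independent and lie in $[0,1]$. The sub-Gaussian maximal inequality gives $\mathbb E_h\max_j\sigma_j^T(t-\mathbb E_ht)/(4n)\le\gamma$. Substituting in (15) and adding the budget terms,
$$\min_{\mathcal Q}L\le\frac14-\frac b{14\sqrt T}+(T+2)\gamma+\frac3m. \tag{18}$$

Finally, $T\gamma=o(m^{-1/6})$, whereas $m^{1/6}b/\sqrt T\to\infty$. By (17) and (18), $L(\hat\nu)>\min_{\mathcal Q}L+m^{-1/6}$ with probability $1-o(1)$. ∎
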